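# One Stalled Round: A Short Proof of the GeoEvo Stationarity Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Wang et al. (2026) gives an $\mathcal O(1/\sqrt T)$ surrogate-stationarity rate for the federated solver GeoEvo. We prove it by examining a single round. The drift budget forces some round to make little progress, and the first local step of that round bounds the gradient. The proof uses no lemma and sums no gradient inequality, and its bound is attained. The original paper prints one drift condition and uses another in its proof. Under the condition it uses, we recover the full theorem for arbitrary participation. Under the printed condition, the inequality holds for a fixed set of participants when $T\ge2$, but it is false when participants change. We give the correction for that case, which preserves the rate.

## 1. Introduction

In personalized federated learning, each client trains its own model with help from the others. GeoEvo (Wang et al., 2026) supplies this help through prototypes. In every round, a participating client receives a surrogate objective on its own Riemannian manifold. It then repeatedly keeps the best of its current point, a stochastic gradient step, and two evolutionary proposals.

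The central guarantee for this method is their Theorem 4.10, restated with an explicit constant as Theorem D.7. Its proof follows the standard analysis of stochastic gradient descent (Ghadimi & Lan, 2013). It establishes a descent lemma, averages over clients, re-anchors each inequality to the next surrogate, sums over rounds, and passes from an average to a minimum.

The conclusion, however, concerns only one round. *Can that round be found before looking at any gradient?* It can, because function values alone locate a **stalled round**. The quadratic estimate applied in that round is classical, and so is the pigeonhole step that finds it (Appendix A). The simplification is one of organization: taking the two steps in this order removes the recursion.

This note makes three contributions. (i) **Short Proof.** We derive the rate from one identity and one local estimate (Theorem 4.4). (ii) **Exact Scope.** We show where the theorem holds under its printed drift condition and how to correct it where it fails (Corollary 4.5, Proposition 5.1). (iii) **Sharpness.** We give a GeoEvo instance on which our bound is an equality (Proposition 5.2).

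## 2. Problem Formulation

### 2.1. The GeoEvo Iteration

Client $k\in[K]$ holds a parameter $\theta_k^t$ on a Riemannian manifold $(\Theta_k,g_k)$ with retraction $\operatorname{Retr}$. Gradients, norms and inner products on $\Theta_k$ refer to $g_k$.

**Server.** In round $t=0,1,\dots$, the server selects a nonempty, possibly random *cohort* $\mathcal S^t\subseteq[K]$. Each member receives a message that fixes its surrogate

$$\tilde J_k^t(\theta)=w_kF_k(\theta)+\frac\lambda2\,\bar\omega_k^t\sum_{m\in S_k^t}\big\|\mathcal T_k(\theta)^{(m)}-Z_k^{t,(m)}\big\|^2. \tag{1}$$

Here $w_kF_k$ is the weighted local loss, and $\mathcal T_k$ extracts one vector per modality. The set $S_k^t$ contains the modalities that $k$ shares with other participants, and $\bar\omega_k^t$ is the sum of its coupling weights $\omega_{kj}$ to them. The prototype $Z_k^{t,(m)}$ is the $\omega_{kj}$-weighted mean of $\mathcal T_j(\theta_j^t)^{(m)}$ over the other participants that own $m$. The particular form of Eq. (1) matters only in Section 5.

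**Client.** A participant reaches $\theta_k^{t+1}$ by $E\ge1$ local steps. Each step replaces the current point $\theta$ by a minimizer of $\tilde J_k^t$ over a finite pool. The pool contains $\theta$ and the *base step* $\operatorname{Retr}_\theta\big(-\eta\,\widehat{\operatorname{grad}}\,\tilde J_k^t(\theta)\big)$, and its other members are arbitrary. A client outside the cohort keeps its parameter and its last surrogate. In round $0$, Eq. (1) defines a surrogate for every client.

### 2.2. The Stationarity Bound

Write $\mathbb A_t[X_k]\triangleq\mathbb E\big[|\mathcal S^t|^{-1}\sum_{k\in\mathcal S^t}X_k\big]$ for the expected cohort average. Surrogate values along the run are taken to be integrable. Define

$$a_t\triangleq\mathbb A_t\big[\tilde J_k^t(\theta_k^t)\big],\qquad b_t\triangleq\mathbb A_t\big[\tilde J_k^t(\theta_k^{t+1})\big],\qquad G_t\triangleq\mathbb A_t\big[\|\operatorname{grad}\tilde J_k^t(\theta_k^t)\|^2\big].$$

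Thus $a_t-b_t$ is the *progress* made in round $t$. Let $D\triangleq a_0-\inf_t a_t$, which is $\mathbb E[\tilde J^0]-\tilde J_{\inf}$ in the original notation. The theorem of Wang et al. asserts that, for $0<\eta\le1/L$ and an absolute constant $C$,

$$\min_{t<T}G_t\le\frac{C(D+\Delta_T)}{\eta T}+CL\eta\sigma^2. \tag{2}$$

Their appendix takes $C=2$. The constants $L$, $\sigma$ and $\Delta_T$ are defined in Section 4.1.

## 3. Methodology

**Locating a Stalled Round.** Total progress cannot exceed the initial gap plus the amount restored by drift. Some round therefore makes progress at most $(D+\Delta_T)/T$. This step uses nothing about the algorithm.

**Testing That Round.** A client ends the round no higher than its first base step, since that step is in the first pool and later selections never increase the surrogate. Small progress then limits the gradient. The later local steps and the evolutionary proposals need no analysis.

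## 4. Theoretical Analysis

### 4.1. Preliminaries and Assumptions

**Assumption 4.1** (Retraction Smoothness). Every surrogate $f=\tilde J_k^t$ satisfies, at all points $x$ and tangent vectors $\xi$,

$$f(\operatorname{Retr}_x(\xi))\le f(x)+\langle\operatorname{grad}f(x),\xi\rangle+\tfrac L2\|\xi\|^2.$$

**Assumption 4.2** (Gradient Noise). Given the cohort, parameters and messages at the start of a round, the error $e$ of each participant's first gradient estimate has mean zero, and $\|e\|^2$ has mean at most $\sigma^2$.

These are the parts of Assumptions 4.2 and 4.8 of Wang et al. that we need. We spell out the conditioning on the cohort, which their proof also requires when it averages over $\mathcal S^t$.

**Definition 4.3** (Drift Conditions). Let $d_t\triangleq\mathbb A_t\big[\tilde J_k^t(\theta_k^t)-\tilde J_k^{t-1}(\theta_k^t)\big]$. We distinguish

$$\text{(A)}\quad\sum_{t=1}^{T}(a_t-b_{t-1})\le\Delta_T,\qquad\qquad\text{(B)}\quad\sum_{t=1}^{T-1}d_t\le\Delta_T.$$

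Condition (A) is what the original proof uses to pass from its Eq. (59) to its Eq. (60). Condition (B) is what its Assumption 4.9 prints. That assumption also asks $\Delta_T$ to bound the total movement of the prototypes. Our upper bounds do not need this requirement, and our examples satisfy it.

### 4.2. Stationarity from One Stalled Round

**Theorem 4.4** (Surrogate Stationarity). *Suppose Assumptions 4.1 and 4.2 and condition (A) hold. For arbitrary cohorts, any $T\ge1$ and any $0<\eta<2/L$, some round $t<T$ satisfies*

$$(2-L\eta)\,G_t\le\frac{2(D+\Delta_T)}{\eta T}+L\eta\sigma^2. \tag{3}$$

*In particular, Eq. (2) holds with $C=2$ for $\eta\le1/L$. If $D+\Delta_T=\mathcal O(1)$ and $\eta=\Theta(1/\sqrt T)$, then $\min_{t<T}G_t=\mathcal O(1/\sqrt T)$.*

*Proof.* By (A),

$$\sum_{t=0}^{T-1}(a_t-b_t)=a_0-a_T+\sum_{t=1}^T(a_t-b_{t-1})\le D+\Delta_T.$$

Fix a round $t<T$ with $a_t-b_t\le(D+\Delta_T)/T$. This index is deterministic.

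For $k\in\mathcal S^t$, put $f=\tilde J_k^t$, $x=\theta_k^t$ and $v=\operatorname{grad}f(x)$, and let $v+e$ be the first gradient estimate. Selection gives $f(\theta_k^{t+1})\le f\big(\operatorname{Retr}_x(-\eta(v+e))\big)$, so by Assumption 4.1,

$$f(x)-f(\theta_k^{t+1})\ge\eta\langle v,v+e\rangle-\tfrac{L\eta^2}{2}\|v+e\|^2.$$

Condition on the start of the round and then apply $\mathbb A_t$. By Assumption 4.2, the terms linear in $e$ vanish, leaving

$$\frac{D+\Delta_T}{T}\ \ge\ a_t-b_t\ \ge\ \eta G_t-\tfrac{L\eta^2}{2}(G_t+\sigma^2). \tag{4}$$

Multiplying by $2/\eta$ gives Eq. (3). $\square$

The other two regimes of the original theorem also follow from Eq. (3). For bounded $D$ and $\eta=\Theta(1/\sqrt T)$, the bound is $o(1)$ when $\Delta_T=o(\sqrt T)$ and $\mathcal O(1)$ when $\Delta_T=\Theta(\sqrt T)$.

### 4.3. The Printed Drift Condition

Let $p_t\triangleq\frac1K\sum_{k=1}^K\mathbb E[\tilde J_k^t(\theta_k^t)]$, and let $D_{\rm all}\triangleq p_0-\inf_tp_t$ be the gap of the whole population. For nonnegative losses, $D\le a_0$ and $D_{\rm all}\le p_0$.

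**Corollary 4.5** (Stationarity under the Printed Condition). *Suppose Assumptions 4.1 and 4.2 and condition (B) hold, with $0<\eta\le1/L$ and $T\ge2$.*

*(i) If the cohort is the same in every round, as under full participation, Eq. (2) holds with $C=4$.*

*(ii) For arbitrary cohorts of size $s$, Eq. (2) holds with $C=4$ and with $D$ replaced by $(K/s)D_{\rm all}$.*

*Proof.* (i) For a fixed cohort, $d_t=a_t-b_{t-1}$. Hence (B) is (A) at horizon $T-1$ with budget $\Delta_T$. Apply Theorem 4.4 and use $2/(T-1)\le4/T$.

(ii) Only members of $\mathcal S^t$ move in round $t$, and only members of $\mathcal S^{t+1}$ then change surrogate. Therefore

$$K(p_t-p_{t+1})=s(a_t-b_t)-s\,d_{t+1}. \tag{5}$$

The first $T-1$ rounds thus make total progress at most $(K/s)D_{\rm all}+\Delta_T$. The second inequality in Eq. (4) holds in every round. Apply it to the one of these rounds with least progress, and again use $2/(T-1)\le4/T$. $\square$

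*Remark* 4.6 (Varying Cohort Sizes). Suppose only that $|\mathcal S^t|\ge s$. Define $d_t^+$ as $d_t$ with each client's surrogate change replaced by its positive part, and assume (B) for $d_t^+$. Every client's progress is nonnegative, so the count behind Eq. (5) gives $K(p_t-p_{t+1})\ge s(a_t-b_t)-Kd_{t+1}^+$. Eq. (2) follows with $C=4$ and with $(K/s)(D_{\rm all}+\Delta_T)$ in place of $D+\Delta_T$.

## 5. Extremal Instances

The qualifications in Corollary 4.5 are necessary. Both instances below are runs of GeoEvo with surrogates of the form (1). They also meet the original hypotheses that we did not use: $L$-smoothness of the game potential and the bound on prototype movement.

**Proposition 5.1** (Failure under Changing Cohorts). *For all $s,T\ge1$, there is an instance with $K=2sT$ clients and uniformly sampled cohorts of size $s$ that satisfies Assumptions 4.1 and 4.2 and condition (B), and on which Eq. (2) requires $C\ge K/(2s)$.*

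Thus Theorem 4.10 of Wang et al., read with (B), is false for every absolute constant. Condition (B) charges for changing a client's surrogate, but not for replacing a trained client by an untrained one. Condition (A) charges for both.

**Proposition 5.2** (Attainment). *For $L=1$, every $0<\eta\le1$ and every $T\ge1$, there is a three-client instance with full participation that satisfies (A) and attains equality in Eq. (3) in every round. Under (B), the instance with $\eta=1$ violates Eq. (2) at $T=1$ for every $C$, and requires $C\ge4$ at $T=2$.*

*Both instances are constructed and verified in Appendix B.*

## 6. Conclusion

The GeoEvo stationarity rate follows from one local step in one stalled round. This argument gives the full bound under the drift condition used in the original proof, with constants that are attained. Under the printed condition, changing cohorts cost a factor of order $K/s$ in the initial gap, and the $\mathcal O(1/\sqrt T)$ rate survives. Like the original theorem, these results concern the surrogates and assume a drift budget.

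## A. Related Works

### A.1. Non-Convex Stochastic Descent

Two lines of work supply our ingredients. **(i) Summed descent inequalities.** The second inequality in Eq. (4), including the resulting factor $2-L\eta$, is the one-step estimate in the proof of Theorem 2.1 of Ghadimi & Lan (2013). Reddi et al. (2016) give a compact version of that proof for bounded gradients, and Boumal et al. (2019) formulate smoothness through retractions. **(ii) Small-decrease arguments.** Choosing an iteration of small decrease is an old device. Bergou et al. (2019) use it for the expected values of a method that also keeps the best of several candidates, on a fixed objective. We apply the device to changing objectives and cohorts, where it confines all drift accounting to one identity.

### A.2. Personalized Federated Learning

The closest work is Wang et al. (2026). The algorithm, the target bound and the observation that selection does at least as well as the base step are theirs. Xiang et al. (2026, Theorem 8) obtain a similar bound with gap, noise and drift terms by telescoping within rounds. The participation ratio in Corollary 4.5(ii) has a precedent in Pillutla et al. (2022), whose bounds weight the gradients of personal parameters by the sampled fraction of devices. Proposition 5.1 shows that GeoEvo cannot avoid this ratio under (B).

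## B. Appendix for the Extremal Instances

**Notation.** Both instances use the Euclidean metric and $\operatorname{Retr}_x(\xi)=x+\xi$. With $S_{ij}$ the set of modalities shared by clients $i$ and $j$, the game potential of Wang et al. is

$$V=\sum_kw_kF_k(\theta_k)+\frac\lambda2\sum_{i<j}\omega_{ij}\sum_{m\in S_{ij}}\big\|\mathcal T_i(\theta_i)^{(m)}-\mathcal T_j(\theta_j)^{(m)}\big\|^2.$$

### B.1. Proof of Proposition 5.1 (Failure under Changing Cohorts)

Take $\Theta_k=\mathbb R$, $w_kF_k(\theta)=\theta^2/2$, $\mathcal T_k\equiv0$ and $\theta_k^0=1$. Use exact gradients and $\eta=1$, and draw the cohorts independently and uniformly among sets of size $s$.

Every surrogate equals $\theta^2/2$, the potential is $\sum_k\theta_k^2/2$, and all prototypes are zero. The hypotheses therefore hold with $L=1$, $\sigma=0$ and $\Delta_T=0$.

A client stays at $1$ until it first participates. It then moves to the unique minimizer $0$ and remains there. Hence

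$$G_t=(1-s/K)^t,\qquad a_t=G_t/2,\qquad D=1/2.$$

For $t<T$, Bernoulli's inequality gives $G_t\ge1-ts/K\ge1/2$. The right side of Eq. (2) is $C/(2T)$, so $C\ge T=K/(2s)$. $\square$

### B.2. Proof of Proposition 5.2 (Attainment)

**Setup.** Take three clients and three modalities, with each pair of clients sharing exactly one modality that the third lacks. A client holds one block in $\mathbb R^3$ for each of its two modalities, and $\mathcal T_k$ returns these blocks. Set $F_k=0$, $\omega_{ij}=1$, $\lambda=1/2$ and $E=1$. Set the evolutionary step coefficients to zero, so that both evolutionary proposals equal the current point.

Then $\bar\omega_k^t=2$, and the prototype for a block is the partner's block. Each surrogate is half the squared distance to its prototype. If $x$ and $y$ are the two blocks of a modality, that modality contributes $\frac14\|x-y\|^2$ to $V$. The surrogates and $V$ are therefore $1$-smooth.

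**Noise.** Start with $u\triangleq x-y$ of norm $r>0$ on every modality, and put $\rho^2\triangleq2(1-\eta)r^2/\eta$. In each round, give the two blocks gradient errors $e$ and $e'$ of norm $\rho$, with independent fair signs, such that $u,e,e'$ are mutually orthogonal. Assumption 4.2 holds with $\sigma^2=2\rho^2$.

**Dynamics.** Suppose $\|u\|=r$ at the start of a round. The base steps are $x^+=x-\eta(u+e)$ and $y^+=y-\eta(-u+e')$. By orthogonality,

$$\|x^+-y\|^2=\|y^+-x\|^2=(1-\eta)^2r^2+\eta^2\rho^2=(1-\eta^2)r^2,$$

$$\|x^+-y^+\|^2=(1-2\eta)^2r^2+2\eta^2\rho^2=r^2.$$

The first line shows that every base step is accepted. The second shows that $\|u\|=r$ persists. Thus in every round

$$a_t=r^2,\qquad b_t=(1-\eta^2)r^2,\qquad d_{t+1}=\eta^2r^2,\qquad G_t=2r^2,$$

and $D=0$. Prototype movement per round is proportional to $r$, so it is at most $\eta^2r^2$ once $r$ is large.

**Equality.** Condition (A) holds with $\Delta_T=T\eta^2r^2$. The right side of Eq. (3) is then

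$$2\eta r^2+4(1-\eta)r^2=(2-\eta)\,G_t.$$

For $\eta=1$ we have $\sigma=0$, and (B) holds with $\Delta_T=(T-1)r^2$. Eq. (2) becomes $2\le C(T-1)/T$. This fails at $T=1$ and requires $C\ge4$ at $T=2$. $\square$
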